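# The Wisdom of a Pairwise Independent Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-Mean-Based Aggregation (PMBA), due to Chen, Mueller-Frank and Pai, learns the state from a large crowd under an assumption that restricts only pairs of signals. We ask how much better any procedure can do. Our agents are truthful Bayesians. Given the state, their signals are pairwise independent draws from a fixed distribution on a finite set. With two states, we find the asymptotically exact worst-case squared error of a principal who knows the information structure and sees every signal. A prior-free forecast read off the PMBA equations attains it, with one extra question if the crowd is unanimous. For two states we also find the sharp asymptotic worst-case error probability under $2m$-wise independence. With three states, every rule that uses only the mean belief can lose an unbounded factor. With $L$ states, a rule that compares mean conditional beliefs is asymptotically within a factor $4(L-1)$ of the best worst-case error probability.

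## 1. Introduction

A crowd is wise when the errors of its members cancel, and this requires much less than independence. Chen, Mueller-Frank and Pai (2021), henceforth CMP, use this fact to aggregate information without knowing how it was generated. Their procedure, PMBA, averages the agents' beliefs and asks a few agents to predict that average. The predictions reveal which average to expect in each state. The only restriction on dependence is that, given the state, most *pairs* of signals are nearly independent.

PMBA appears to waste information. It keeps only the mean of the reported beliefs, and a Bayesian facing independent signals would average log-odds instead. One might therefore expect a better guarantee from another statistic, from deeper belief hierarchies, or from knowledge of the information structure. How much is there to gain?

With two states and squared loss, we show that nothing is gained, even in the leading constant. For every signal distribution there is a pairwise independent crowd in which a principal who knows the joint distribution and sees all signals does asymptotically no better than a linear function of the mean belief. The PMBA questions reveal this linear function. With three states, in contrast, the possible gain is unbounded.

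### 1.1. Summary of Model and Results

We fix the prior $\pi$ and each agent's signal distribution in each state. Nature chooses any joint distribution under which the signals are conditionally pairwise independent. The lower bounds are asymptotic in the number of agents $n$.

1. **Two states.** Let $\lambda$ be the gap between the mean beliefs in the two states. The best worst-case squared error is $(1+o(1))\kappa/n$, where $\kappa=\pi_0\pi_1(1-\lambda)/\lambda$. A forecast based on PMBA attains it (Theorem 1). No monotone function of another average does so, unless the averaged quantity is affine in the belief (Proposition 1).

2. **Higher orders of independence.** With two states and conditionally $2m$-wise independent signals, the best worst-case error probability is $(1+o(1))C_m/n^m$ for an explicit $C_m$. It is again attained by averaging beliefs, computed under a suitable reference prior (Theorem 2).

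3. **More states.** With three states, PMBA can be worse than another prior-free rule by an arbitrarily large factor. For any number $L$ of states, that rule is asymptotically within a factor $4(L-1)$ of optimal (Theorem 3).

The lower bound rests on a rare event. Pairwise independence allows the whole crowd, with probability of order $1/n$, to draw its signals from a distribution $H$ that is the same in both states. The largest feasible probability is inversely proportional to the $\chi^2$-divergence of $H$ from the true distribution. Nature's best choice of $H$ is a harmonic mean of the two signal distributions. Its density with respect to either of them is affine in the agent's belief, so the most harmful deviation is the one that the mean belief measures.

## 2. Optimality of Population-Mean-Based Aggregation

### 2.1. Model and Notation

There is a finite set $\Omega$ of $L$ states and a finite set $S$ of signals. An *experiment* consists of a full-support prior $\pi$ and distinct full-support distributions $(P_\omega)_{\omega\in\Omega}$ on $S$. An *information structure* for $n\ge2$ agents is a distribution $Q$ on $\Omega\times S^n$ whose marginal on $\Omega$ is $\pi$.

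**Assumption 1 ($k$-wise independence).** Conditional on $\omega$, the signals of any $k$ agents are independent draws from $P_\omega$.

Let $\mathcal Q_n^k$ be the set of information structures that satisfy Assumption 1. Except in Section 3 we take $k=2$. This is the strictest case of the limited-correlation condition in CMP's Assumption 1, so our lower bounds apply to their model.

Agents know $Q$ and answer questions truthfully on the basis of their own signals. Agent $i$ holds the posterior $\mu_i=\mu(s_i)$, and $\hat\mu=\frac1n\sum_i\mu_i$. Hats always denote averages over agents. We write
$$\chi^2(R\|P)=\sum_s\frac{(R(s)-P(s))^2}{P(s)}.$$

Until Section 4 we take $\Omega=\{0,1\}$ and identify a belief with the probability of state 1. Let $\bar\mu_\omega$ and $v_\omega$ be the mean and variance of $\mu$ under $P_\omega$, and set
$$\lambda=\bar\mu_1-\bar\mu_0,\qquad \kappa=\frac{\pi_0\pi_1(1-\lambda)}{\lambda}.$$
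Since $\mu=\mathbb E[\omega\mid s]$, we have $\mathbb E\mu=\pi_1$ and $\operatorname{Var}\mu=\operatorname{Cov}(\mu,\omega)=\pi_0\pi_1\lambda$. The belief is nonconstant and interior, so $0<\lambda<1$. Conditioning the mean and the variance on $\omega$ gives
$$\bar\mu_0=\pi_1(1-\lambda),\qquad 1-\bar\mu_1=\pi_0(1-\lambda),\qquad \pi_0v_0+\pi_1v_1=\pi_0\pi_1\lambda(1-\lambda).\tag{1}$$

Our benchmark is an *omniscient principal*, who knows $Q$ and observes $\mathbf s=(s_1,\dots,s_n)$. Her squared error and her error probability are
$$B(Q)=\min_{f:S^n\to\mathbb R}\mathbb E_Q(f(\mathbf s)-\omega)^2,\qquad e(Q)=\min_{f:S^n\to\Omega}Q(f(\mathbf s)\ne\omega).$$
Every truthful report, including an entire belief hierarchy, is a function of $Q$ and $\mathbf s$. Hence no elicitation procedure can beat these benchmarks.

### 2.2. The PMBA Forecast

With two states, PMBA fits a line $\ell$ through two agents' beliefs and their predictions of $\hat\mu$. It announces the state $\omega$ for which $\ell(\omega)$ is closer to $\hat\mu$. We obtain a forecast by inverting the same line.

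> **Procedure 1. PMBA forecast**
>
> 1. Elicit every belief $\mu_i$ and compute $\hat\mu$. Write $\alpha_i=\mathbb E[\hat\mu\mid s_i]$.
> 2. If two agents $a,b$ hold different beliefs, elicit $\alpha_a$ and $\alpha_b$. Let $\ell$ be the line through $(\mu_a,\alpha_a)$ and $(\mu_b,\alpha_b)$.
> 3. If all beliefs coincide, elicit $\alpha_1$ and $\beta_1=\mathbb E[\hat\alpha\mid s_1]$. If $\alpha_1=\mu_1$, output $X=\mu_1$ and stop. Otherwise let $\ell$ be the line through $(\mu_1,\alpha_1)$ and $(\alpha_1,\beta_1)$.
> 4. Output $X=\ell^{-1}(\hat\mu)$.

Thus $X$ is the belief at which an agent would have predicted the realized average exactly. It may fall outside $[0,1]$, and truncating it only lowers the loss. Step 3 covers the event on which PMBA is undefined. Under pairwise independence this event can have probability of order $1/n$, so it cannot be ignored.

**Theorem 1.** *Fix any two-state experiment.*

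*(i) For every $n\ge2$ and every $Q\in\mathcal Q_n^2$, Procedure 1 satisfies*
$$\mathbb E_Q(X-\omega)^2=\frac{\pi_0\pi_1(1-\lambda)}{1+(n-1)\lambda}\le\frac\kappa n.$$

*(ii) The omniscient principal satisfies*
$$\lim_{n\to\infty}\ n\max_{Q\in\mathcal Q_n^2}B(Q)=\kappa.$$

The signal distributions enter the optimal guarantee only through $\lambda$. The theorem also bounds how far PMBA can be improved as a rule for announcing the state.

**Corollary 1.** *Fix a two-state experiment. PMBA, completed by Step 3, errs with probability at most $4\kappa/n$ on $\mathcal Q_n^2$. Every procedure has worst-case error probability at least $(1-o(1))\kappa/n$.*

*Proof.* PMBA rounds $X$ to the nearer state, so an error requires $(X-\omega)^2\ge1/4$. The lower bound follows from $e(Q)\ge B(Q)$. ∎

### 2.3. The Proof of Theorem 1

We need two lemmas. The first shows how much probability can be placed on a misleading crowd without violating Assumption 1. It is proved in Appendix A.

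**Lemma 1 (Concealment).** *Let $P$ have full support on $S$, let $R\ne P$ be a distribution on $S$, and let $m\ge1$ be an integer. Suppose that*
$$0<c<\frac{m!}{\chi^2(R\|P)^m}.$$
*Let $W_n$ be exchangeable laws on $S^n$ whose empirical distributions converge to $R$ in probability. For all large $n$ there is an exchangeable law $G_n$ such that, under*
$$cn^{-m}\,W_n+(1-cn^{-m})\,G_n,$$
*any $2m$ coordinates are independent draws from $P$.*

We say that this mixture *conceals* $W_n$ with weight $cn^{-m}$. The second lemma identifies the distribution to conceal.

**Lemma 2.** *Let $H$ be the distribution proportional to $P_0P_1/(\pi_0P_0+\pi_1P_1)$, and let $\chi_\omega=\chi^2(H\|P_\omega)$. Then*
$$H=\frac{\mu}{\bar\mu_0}P_0=\frac{1-\mu}{1-\bar\mu_1}P_1,\qquad \frac{\chi_0}{\pi_0}+\frac{\chi_1}{\pi_1}=\frac1\kappa.$$

*Proof.* By Bayes' rule, $\mu P_0$ and $(1-\mu)P_1$ are both proportional to $H$. Normalizing gives the first claim. It follows that $\chi_0=v_0/\bar\mu_0^2>0$ and $\chi_1=v_1/(1-\bar\mu_1)^2>0$. By (1),
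$$\frac{\chi_0}{\pi_0}+\frac{\chi_1}{\pi_1}=\frac{\pi_0v_0+\pi_1v_1}{\pi_0^2\pi_1^2(1-\lambda)^2}=\frac{\lambda}{\pi_0\pi_1(1-\lambda)}.\qquad∎$$

*Proof of Theorem 1.* (i) For $j\ne i$, pairwise independence gives
$$\mathbb E[\mu_j\mid s_i]=\bar\mu_0+\lambda\mu_i=\pi_1+\lambda(\mu_i-\pi_1).$$
Hence $\alpha_i=\ell^*(\mu_i)$, where
$$\ell^*(x)=\pi_1+\lambda_n(x-\pi_1),\qquad \lambda_n=\lambda+\frac{1-\lambda}{n}\in(0,1).$$
By linearity, $\beta_1=\mathbb E[\ell^*(\hat\mu)\mid s_1]=\ell^*(\alpha_1)$. So the line found in Step 2 or Step 3 is $\ell^*$. If Step 3 stops early, the common belief is the unique fixed point $\pi_1$ of $\ell^*$. In every case,
$$X=\pi_1+\frac{\hat\mu-\pi_1}{\lambda_n}.$$

We have $\operatorname{Cov}(\hat\mu,\omega)=\pi_0\pi_1\lambda$. Pairwise independence and (1) give
$$\operatorname{Var}\hat\mu=\pi_0\pi_1\lambda^2+\frac{\pi_0v_0+\pi_1v_1}{n}=\pi_0\pi_1\lambda\lambda_n.$$
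Therefore $\mathbb E(X-\omega)^2=\pi_0\pi_1(1-\lambda/\lambda_n)$, which is the stated expression.

(ii) Part (i) gives $nB(Q)\le\kappa$. For the converse, fix $\varepsilon\in(0,1)$. In each state $\omega$, use Lemma 1 with $m=1$ to conceal the product law $H^n$ with weight $(1-\varepsilon)/(n\chi_\omega)$. For large $n$ this yields $Q\in\mathcal Q_n^2$ with
$$Q(\omega,\mathbf s)\ge a_\omega H^n(\mathbf s),\qquad a_\omega=\frac{(1-\varepsilon)\pi_\omega}{n\chi_\omega}.$$
Every forecast $f$ then satisfies
$$\mathbb E_Q(f-\omega)^2\ge\sum_{\mathbf s}H^n(\mathbf s)\big[a_0f(\mathbf s)^2+a_1(1-f(\mathbf s))^2\big]\ge\Big(\frac1{a_0}+\frac1{a_1}\Big)^{-1}.\tag{2}$$
By Lemma 2, the right side equals $(1-\varepsilon)\kappa/n$. ∎

### 2.4. Other Population Means

The principal could instead average votes, log-odds, or some other function of the signal. The next result, proved in Appendix A, shows that this is strictly worse.

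**Proposition 1.** *Fix a two-state experiment, and let $g:S\to\mathbb R$ not be an affine function of $\mu$. There is $\kappa'>\kappa$ such that, for all large $n$ and every monotone $\phi:\mathbb R\to[0,1]$,*
$$\max_{Q\in\mathcal Q_n^2}\mathbb E_Q(\phi(\hat g)-\omega)^2\ge\frac{\kappa'}{n}.$$

A line meets the log-odds curve at most three times. The proposition therefore covers log-odds pooling whenever beliefs take at least four values. Some restriction on $\phi$ is needed, because the exact value of $\hat g$ can encode the whole empirical distribution.

## 3. Higher Orders of Independence

In their Proposition 1, CMP assume full conditional independence and obtain error probability $\delta$ from $O(\log(1/\delta))$ agents. We now show that no fixed order of independence gives this rate, and that averaging beliefs remains optimal at every even order.

For $t\in[0,1]$, define
$$b_t=\frac{tP_1}{(1-t)P_0+tP_1},\qquad H_t\propto\frac{P_0P_1}{(1-t)P_0+tP_1}.$$
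Thus $b_t(s)$ is the belief an agent would hold if the prior were $t$. As $t$ runs from 0 to 1, the distribution $H_t$ moves continuously from $P_1$ to $P_0$. Hence for each $m$ there is $t^*\in(0,1)$ with
$$\frac{m!\,\pi_0}{\chi^2(H_{t^*}\|P_0)^m}=\frac{m!\,\pi_1}{\chi^2(H_{t^*}\|P_1)^m}=:C_m.\tag{3}$$

**Theorem 2.** *Fix a two-state experiment and an integer $m\ge1$. Then*
$$\lim_{n\to\infty}\ n^m\max_{Q\in\mathcal Q_n^{2m}}e(Q)=C_m.$$
*There is a randomized rule, depending only on $n$, the experiment and the mean $\hat b_{t^*}$, whose error probability is at most $(1+o(1))C_m/n^m$ uniformly on $\mathcal Q_n^{2m}$.*

For example, consider a Condorcet jury with a uniform prior and competence $p\in(1/2,1)$. Then $t^*=1/2$ and
$$C_m=\frac{m!}{2}\left(\frac{4p(1-p)}{(2p-1)^2}\right)^m.$$
At $p=0.6$, the best guarantee for a large pairwise independent jury is about $12/n$.

*Proof.* Write $b=b_{t^*}$, $H=H_{t^*}$ and $\chi_\omega=\chi^2(H\|P_\omega)$.

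**Step 1: Lower bound.** In state $\omega$, conceal $H^n$ with weight $(1-\varepsilon)m!/(n\chi_\omega)^m$. By (3), $Q(\omega,\mathbf s)\ge(1-\varepsilon)C_mn^{-m}H^n(\mathbf s)$ for both states. At each $\mathbf s$ a rule is wrong in one of the two states, so $e(Q)\ge(1-\varepsilon)C_mn^{-m}$.

**Step 2: Rescaling the mean.** Let $\bar b_0$, $\bar b_1$ and $h$ be the means of $b$ under $P_0$, $P_1$ and $H$. Lemma 2, applied with the prior $t^*$, gives $H=bP_0/\bar b_0=(1-b)P_1/(1-\bar b_1)$. Consequently
$$h-\bar b_0=\frac{\operatorname{Var}_0b}{\bar b_0}>0,\qquad \bar b_1-h=\frac{\operatorname{Var}_1b}{1-\bar b_1}>0,\qquad \frac{\operatorname{Var}_\omega b}{(h-\bar b_\omega)^2}=\frac1{\chi_\omega}.$$
Define
$$y_\omega(x)=\frac{x-\bar b_\omega}{h-\bar b_\omega},\qquad \theta_\omega=\frac{|h-\bar b_\omega|}{\bar b_1-\bar b_0}.$$
In state $\omega$, the variable $y_\omega(\hat b)$ has mean zero and variance $\sigma_\omega^2=1/(n\chi_\omega)$. Moreover $\theta_0+\theta_1=1$ and $\theta_0y_0+\theta_1y_1\equiv1$. Jensen's inequality gives
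$$\theta_0y_0^{2m}+\theta_1y_1^{2m}\ge1.\tag{4}$$

**Step 3: The rule.** Let $\mathrm{He}_m$ be the monic Hermite polynomial of degree $m$. Its square has mean $m!$ under the standard normal law. Put
$$q_\omega(x)=\sigma_\omega^m\,\mathrm{He}_m\big(y_\omega(x)/\sigma_\omega\big),\qquad D=\theta_0q_0^2+\theta_1q_1^2.$$
As $n\to\infty$, $q_\omega\to y_\omega^m$ uniformly on $[0,1]$. By (4), $D\ge1-o(1)$ there. The rule announces state 1 with probability $\theta_0q_0(\hat b)^2/D(\hat b)$ and state 0 otherwise.

**Step 4: Its error.** In state $\omega$, the rule errs with probability at most $(1+o(1))\,\theta_\omega\,\mathbb E[q_\omega(\hat b)^2\mid\omega]$. The polynomial $q_\omega^2$ has degree $2m$, so this expectation is the same as under full independence. Moments converge in the central limit theorem for bounded summands, so the expectation equals $(m!+o(1))\sigma_\omega^{2m}$. By (3), the total error is at most
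$$(1+o(1))\sum_\omega\theta_\omega\frac{m!\,\pi_\omega}{(n\chi_\omega)^m}=(1+o(1))\frac{C_m}{n^m}.\qquad∎$$

The rule uses the prior and the distribution of beliefs in each state. The principal can learn both from one second-order report. The following lemma holds for any number of states and is proved in Appendix B.

**Lemma 3.** *Under pairwise independence, one agent's belief, together with her predicted distribution of another agent's belief, determines $\pi$ and the distribution of beliefs in every state.*

## 4. More than Two States

We now allow any $L\ge2$ and treat beliefs as vectors, with $\mu_{i,j}$ the probability that agent $i$ assigns to state $j$. Conditioning the prior on two states $j\ne k$ gives a two-state experiment, in which agent $i$ has the belief
$$\mu_i^{jk}=\frac{\mu_{i,j}}{\mu_{i,j}+\mu_{i,k}}.$$
Let $\lambda_{jk}$ be the gap between its means in states $j$ and $k$, and set
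$$\kappa_{jk}=\frac{\pi_j\pi_k}{\pi_j+\pi_k}\cdot\frac{1-\lambda_{jk}}{\lambda_{jk}},\qquad K=\sum_{j<k}\kappa_{jk}.$$

> **Procedure 2. Aggregation by conditional means**
>
> 1. Elicit every belief. Use Lemma 3 to find the means of each $\mu^{jk}$ in states $j$ and $k$.
> 2. Say that $j$ *beats* $k$ if $\hat\mu^{jk}$ is strictly closer to its mean in state $j$ than to its mean in state $k$.
> 3. Announce the state that beats all others. If there is none, announce any state.

**Theorem 3.**

*(i) For any experiment, Procedure 2 errs with probability at most $4K/n$ on $\mathcal Q_n^2$, and*
$$\liminf_{n\to\infty}\ n\max_{Q\in\mathcal Q_n^2}e(Q)\ge\frac{K}{L-1}.$$

*(ii) For each $\varepsilon\in(0,1/32]$ there is an experiment with three equally likely states, four signals, full-rank beliefs and distinct mean beliefs, with the following properties. Procedure 2 errs with probability at most $2/(\varepsilon n)$ on $\mathcal Q_n^2$. For all large $n$, there is $Q\in\mathcal Q_n^2$ under which PMBA, and every rule that uses the signals only through $\hat\mu$, errs with probability at least $1/(150\varepsilon^2n)$.*

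The experiment in (ii) meets CMP's Assumptions 2 and 3. The ratio of the two bounds is $1/(300\varepsilon)$, so the constant factor in Corollary 1 has no analogue with three states.

*Proof.* (i) If Procedure 2 errs in state $j$, then $j$ fails to beat some $k$. In that case $\hat\mu^{jk}$ is at least $\lambda_{jk}/2$ from its mean. Apply Chebyshev's inequality and identity (1) to the experiment on $\{j,k\}$. This pair of states contributes at most
$$\frac{4\big(\pi_j\operatorname{Var}_j\mu^{jk}+\pi_k\operatorname{Var}_k\mu^{jk}\big)}{n\lambda_{jk}^2}=\frac{4\kappa_{jk}}{n}$$
to the error probability. Summing over pairs gives the upper bound.

For the lower bound, carry out the construction of Theorem 1(ii) for every pair $\{j,k\}$, with harmonic mean $H_{jk}$. In state $j$, mix uniformly the $L-1$ laws obtained for that state. They all have the pair marginals $P_j\otimes P_j$, so the resulting $Q$ lies in $\mathcal Q_n^2$. It satisfies
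$$Q(j,\cdot)\ge\frac1{L-1}\sum_{k\ne j}a_{jk}H_{jk}^n,\qquad a_{jk}=\frac{(1-\varepsilon)\pi_j}{n\,\chi^2(H_{jk}\|P_j)}.$$
At any profile, a rule is wrong in at least one of the states $j$ and $k$. By Lemma 2,
$$\min(a_{jk},a_{kj})\ge\Big(\frac1{a_{jk}}+\frac1{a_{kj}}\Big)^{-1}=\frac{(1-\varepsilon)\kappa_{jk}}{n}.$$
Summing over pairs gives $e(Q)\ge(1-\varepsilon)K/((L-1)n)$.

(ii) Take the following signal distributions.

| | $a^+$ | $a^-$ | $b^+$ | $b^-$ |
|---|---|---|---|---|
| $P_1$ | $\frac12$ | $\frac12-4\varepsilon$ | $3\varepsilon$ | $\varepsilon$ |
| $P_2$ | $\frac12-4\varepsilon$ | $\frac12$ | $\varepsilon$ | $3\varepsilon$ |
| $P_3$ | $4\varepsilon$ | $4\varepsilon$ | $\frac12-4\varepsilon$ | $\frac12-4\varepsilon$ |

The beliefs are
$$\mu(a^+)=(\tfrac12,\tfrac12-4\varepsilon,4\varepsilon),\qquad \mu(b^+)=(6\varepsilon,2\varepsilon,1-8\varepsilon),$$
and $\mu(a^-)$ and $\mu(b^-)$ are obtained by swapping the first two coordinates. These four vectors span $\mathbb R^3$. The difference of the first two coordinates has means $24\varepsilon^2$, $-24\varepsilon^2$ and $0$ in the three states, so the mean beliefs are distinct.

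The $b$-signals discriminate well between states 1 and 2, and the $a$-signals discriminate poorly. The mean belief nevertheless gives them equal weight:
$$\mu(a^+)-\mu(a^-)=\mu(b^+)-\mu(b^-).\tag{5}$$

With a uniform prior,
$$\lambda_{jk}=\sum_s\frac{(P_j(s)-P_k(s))^2}{2(P_j(s)+P_k(s))}.$$
The two $b$-signals contribute $\varepsilon$ to $\lambda_{12}$. A single $a$-signal contributes at least $9/80>\varepsilon$ to each of $\lambda_{13}$ and $\lambda_{23}$. Hence $\kappa_{jk}\le1/(6\varepsilon)$ for each pair, and $4K\le2/\varepsilon$.

Now let
$$R_1=P_1+3\varepsilon(-1,1,0,0),\qquad R_2=P_2+3\varepsilon(1,-1,0,0).$$
Then $R_2-R_1=2\varepsilon(1,-1,-1,1)$, and for $j=1,2$,
$$\chi^2(R_j\|P_j)=18\varepsilon^2+\frac{9\varepsilon^2}{1/2-4\varepsilon}\le42\varepsilon^2.$$
Choose vectors of signal counts $N^1$ with $N^1/n\to R_1$, and put $N^2=N^1+\lfloor2\varepsilon n\rfloor(1,-1,-1,1)$. Then $N^2/n\to R_2$. By (5), the two count vectors give exactly the same $\hat\mu$.

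In state $j\in\{1,2\}$, conceal a uniformly random profile with counts $N^j$, with weight $1/(50\varepsilon^2n)$. Use independent signals in state 3. A rule based on $\hat\mu$ behaves identically on the two concealed components. It therefore errs with probability at least $1/(150\varepsilon^2n)$.

Finally, consider PMBA. All four signals occur in the concealed profiles, so its rank condition holds there. Under pairwise independence, $\alpha_i$ is a linear function of $\mu_i$ that depends only on $n$ and the experiment. PMBA recovers the matrix of this function whichever agents it selects, and compares its rows with $\hat\mu$. The same bound therefore applies. ∎

## 5. Extensions

We return to two states and extend Theorem 1 in two directions.

### 5.1. A Single Infinite Population

The information structure in Theorem 1(ii) depends on $n$, whereas CMP sample from one infinite population. The constant $\kappa$ cannot be improved in that setting either. For a distribution $Q$ on $\Omega\times S^{\mathbb N}$, let $Q_n$ be its restriction to the first $n$ agents.

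**Proposition 2.** *For every two-state experiment and every $\varepsilon>0$, there is an infinite information structure $Q$ such that $Q_n\in\mathcal Q_n^2$ for all $n\ge2$ and*
$$\limsup_{n\to\infty}nB(Q_n)\ge(1-\varepsilon)\kappa,\qquad \liminf_{n\to\infty}nB(Q_n)>0.$$

The proof is in Appendix B.

### 5.2. General Signal Spaces

**Proposition 3.** *Theorem 1, with a supremum in place of the maximum, holds on any measurable signal space if $P_0$ and $P_1$ are distinct and mutually absolutely continuous.*

*Proof.* Finiteness was used only to conceal $H^n$. Fix a state and write $P=P_\omega$. By Lemma 2, the density $dH/dP$ is bounded. Draw $s$ from $P$ and round $(dH/dP)(s)$ at random, without bias, to an adjacent multiple $x$ of $\delta$.

Let $\tilde P$ be the law of $x$, which has finite support, and let $\tilde H(x)=x\tilde P(x)$. Then
$$0<\chi^2(\tilde H\|\tilde P)=\operatorname{Var}x\le\chi^2(H\|P)+\delta^2.$$
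The conditional law of $s$ given $x$ is a kernel that maps $\tilde P$ to $P$ and $\tilde H$ to $H$. Apply Lemma 1 to $\tilde P$ and $\tilde H^n$, and pass the coordinates independently through this kernel. Since $\delta$ is arbitrary, this conceals $H^n$ with weight $c/n$ for any $c<1/\chi^2(H\|P)$. ∎

If beliefs have an atomless distribution, any two agents almost surely disagree. Step 3 of Procedure 1 is then never used, and PMBA's own questions attain the optimal constant.

## 6. Related Literature and Conclusions

Aggregation by second-order reports was developed by Prelec, Seung and McCoy (2017), Palley and Soll (2019), and CMP. Lemma 3 is in the spirit of the identification results of Libgober (2021) and Prelec and McCoy (2022). Arieli, Babichenko and Smorodinsky (2018) study worst-case forecast aggregation, and Kong (2024) and Frongillo et al. (2025) add higher-order queries. Their bounds measure the cost of not knowing the information structure or the signals. Our main lower bounds apply to a principal who knows both.

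The upper bound in Theorem 1 is a best-linear-predictor calculation of the kind used by Bühlmann (1967). It is also classical that posteriors optimize variance-ratio criteria (Fukunaga and Ando, 1977). Linear extremization of an average forecast is studied by Satopää and Ungar (2015) and Neyman and Roughgarden (2022). Our contribution is the matching lower bound against all nonlinear rules, for every two-state experiment.

The closest results concern classification from low-order moments. Lanckriet et al. (2002) optimize linear classifiers given means and covariances. Frigyik and Gupta (2012) bound the Bayes error of a scalar observation from below by placing a common atom in the class distributions. We use the same device with a common component $H^n$. Their upper and lower bounds differ by a factor of two in the symmetric case, while ours match asymptotically. Farnia et al. (2015) show that an additive predictor is optimal given pairwise marginals if it stays in $[0,1]$ at every profile. Our forecast violates this condition for large $n$, and our class also fixes the pairwise marginals within each state.

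Benjamini, Gurel-Gurevich and Peled (2012) apply the classical moment problem to $k$-wise independent bits. They and Peled, Yadin and Yehudayoff (2011) bound the largest probability that all bits equal one. This is the question behind Lemma 1 when signals are binary and $R$ is a point mass, and our use of orthogonal polynomials follows their approach. Kaniovski (2010) and Pivato (2017) prove jury theorems under restrictions on correlations.

In sum, with two states and pairwise independence, the mean belief gives the best worst-case guarantee that a large crowd allows. With more states, it is better to condition on each pair of states before averaging. Our results assume correctly specified agents and a fixed experiment. For $L\ge3$ they determine the optimal constant only up to the factor $4(L-1)$.

## References

Arieli, I., Y. Babichenko, and R. Smorodinsky (2018): "Robust Forecast Aggregation," *PNAS*, 115.

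Benjamini, I., O. Gurel-Gurevich, and R. Peled (2012): "On K-wise Independent Distributions and Boolean Functions," arXiv:1201.3261.

Bühlmann, H. (1967): "Experience Rating and Credibility," *ASTIN Bulletin*, 4.

Chen, Y.-C., M. Mueller-Frank, and M. M. Pai (2021): "The Wisdom of the Crowd and Higher-Order Beliefs," arXiv:2102.02666, revised version.

Farnia, F., M. Razaviyayn, S. Kannan, and D. Tse (2015): "Minimum HGR Correlation Principle: From Marginals to Joint Distribution," arXiv:1504.06010.

Frigyik, B. A., and M. R. Gupta (2012): "Bounds on the Bayes Error Given Moments," *IEEE Transactions on Information Theory*, 58.

Frongillo, R., M. Monroe, E. Neyman, and B. Waggoner (2025): "Robust Forecast Aggregation via Additional Queries," arXiv:2512.05271.

Fukunaga, K., and S. Ando (1977): "The Optimum Nonlinear Features for a Scatter Criterion in Discriminant Analysis," *IEEE Transactions on Information Theory*, 23.

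Kaniovski, S. (2010): "Aggregation of Correlated Votes and Condorcet's Jury Theorem," *Theory and Decision*, 69.

Kong, Y. (2024): "Peer Expectation in Robust Forecast Aggregation: The Possibility/Impossibility," arXiv:2402.06062.

Lanckriet, G., L. El Ghaoui, C. Bhattacharyya, and M. Jordan (2002): "A Robust Minimax Approach to Classification," *Journal of Machine Learning Research*, 3.

Libgober, J. (2021): "Hypothetical Beliefs Identify Information," arXiv:2105.07097.

Neyman, E., and T. Roughgarden (2022): "Are You Smarter Than a Random Expert? The Robust Aggregation of Substitutable Signals," arXiv:2111.03153.

Palley, A., and J. Soll (2019): "Extracting the Wisdom of Crowds When Information Is Shared," *Management Science*, 65.

Peled, R., A. Yadin, and A. Yehudayoff (2011): "The Maximal Probability That k-wise Independent Bits Are All 1," *Random Structures & Algorithms*, 38.

Pivato, M. (2017): "Epistemic Democracy with Correlated Voters," *Journal of Mathematical Economics*, 72.

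Prelec, D., and J. McCoy (2022): "General Identifiability of Possible World Models for Crowd Wisdom," PsyArXiv.

Prelec, D., H. S. Seung, and J. McCoy (2017): "A Solution to the Single-Question Crowd Wisdom Problem," *Nature*, 541.

Satopää, V., and L. Ungar (2015): "Combining and Extremizing Real-Valued Forecasts," arXiv:1506.06405.

## Appendix A. Proofs from Section 2

We start with a fact about moments. For a finite-dimensional real vector space $V$, let $\Phi(z)$ list the monomials of degrees $1,\dots,k$ in the coordinates of $z$ with respect to a basis.

**Lemma 4.** *Let $\nu$ be a probability measure with full support on $V$ and finite moments up to order $k$. Let $\Lambda_n\subset V$ be sets such that every point of $V$ is a limit of points $z_n\in\Lambda_n$. If $y_n\to y:=\int\Phi\,d\nu$, then for all large $n$ there is a probability measure $\nu_n$ on $\Lambda_n$ with $\int\Phi\,d\nu_n=y_n$.*

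*Proof.* Suppose that $y$ is not interior to the convex hull of $\Phi(V)$. By separation, there is $a\ne0$ with $a\cdot(\Phi(z)-y)\ge0$ for all $z$. This polynomial is nonconstant and nonnegative, and its $\nu$-integral is zero. That contradicts full support.

Hence $y$ is interior to a simplex whose vertices are convex combinations of finitely many points $\Phi(z^j)$. Replace each $z^j$ by $z_n^j\in\Lambda_n$, where $z_n^j\to z^j$. The perturbed vertices converge to the original ones, so the perturbed simplex contains $y_n$ for large $n$. ∎

### A.1. Proof of Lemma 1

**Step 1: Reduction to moments.** Let $V=\{z\in\mathbb R^S:\sum_sz_s=0\}$, with inner product $\langle z,z'\rangle=\sum_sz_sz'_s/P(s)$. For a profile with empirical distribution $r$, put $Z=\sqrt n\,(r-P)$. Let $\Lambda_n$ be the set of possible values of $Z$. Since $P$ has full support, these sets satisfy the hypothesis of Lemma 4.

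Any law on $\Lambda_n$ defines an exchangeable law on $S^n$: draw the counts, then order the signals uniformly at random. Under an exchangeable law, the probability of given values at $2m$ given coordinates, conditional on $Z$, is a polynomial of degree $2m$ in $Z$. It therefore suffices to match the moments of $Z$ under $P^n$ up to order $2m$.

Take $k=2m$ in the definition of $\Phi$. We need a law $G_n$ under which $\Phi(Z)$ has mean
$$y_n=\frac{\mathbb E_{P^n}\Phi(Z)-cn^{-m}\,\mathbb E_{W_n}\Phi(Z)}{1-cn^{-m}}.$$

**Step 2: The limiting moments.** Under $P^n$, the moments of $Z$ converge to those of the standard Gaussian measure $\gamma$ on $V$. Write $\chi=\chi^2(R\|P)$. Let $u=(R-P)/\sqrt\chi$, a unit vector, and let $\theta=c\chi^m/m!\in(0,1)$.

For a monomial $M$ of degree $d$,
$$cn^{-m}\,\mathbb E_{W_n}M(Z)=c\,n^{d/2-m}\,\mathbb E_{W_n}M(r-P).$$
This tends to $0$ if $d<2m$, and to $cM(R-P)=\theta\,m!\,M(u)$ if $d=2m$. Thus the coordinate of $y_n$ indexed by $M$ converges to
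$$\int M\,d\gamma-\theta\,m!\,M(u)\,\mathbf 1\{d=2m\}.\tag{6}$$

**Step 3: A measure with these moments.** Let $\xi$ have the $m$-point Gauss–Hermite law. This law is supported on the zeros of $\mathrm{He}_m$ and has the standard normal moments up to order $2m-1$. (For $m=1$, $\xi=0$.) The monic polynomial $\mathrm{He}_m^2$ has mean $0$ under this law and mean $m!$ under the normal law. So $\mathbb E\xi^{2m}$ falls short of the normal moment by exactly $m!$.

Let $\gamma'$ be the law of $\xi u+Z^\perp$, where $Z^\perp$ is an independent standard Gaussian vector orthogonal to $u$. As a polynomial in $\xi$, $M(\xi u+Z^\perp)$ has degree at most $d$, and the coefficient of $\xi^d$ is $M(u)$. Hence
$$\int M\,d\gamma'=\int M\,d\gamma-m!\,M(u)\,\mathbf 1\{d=2m\}.$$
So (6) gives the moments of $(1-\theta)\gamma+\theta\gamma'$, a measure with full support. Lemma 4 now provides $G_n$. ∎

### A.2. Proof of Proposition 1

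The hypothesis implies that $g$ is nonconstant and that $\mu$ is not in the span of $1$ and $g$. So there is $z\in\mathbb R^S$ with
$$\sum_sz_s=\sum_sz_sg(s)=0,\qquad \sum_sz_s\mu(s)<0.$$
Let $H$, $\chi_0$ and $\chi_1$ be as in Lemma 2. The derivative of $\chi^2(H+\delta z\|P_0)$ at $\delta=0$ is $2\sum_sz_s\mu(s)/\bar\mu_0<0$. Since $H$ has full support, a small move in direction $z$ lowers this divergence and leaves the mean of $g$ unchanged.

A further small perturbation gives distributions $R^+$ and $R^-$ with $0<\chi^2(R^\pm\|P_0)<\chi_0$, under which the mean of $g$ is respectively above and below its mean under $H$. By Lemma 2, we can choose positive constants $c_0<\min_\pm1/\chi^2(R^\pm\|P_0)$ and $c_1<1/\chi_1$ such that
$$\kappa':=\Big(\frac1{\pi_0c_0}+\frac1{\pi_1c_1}\Big)^{-1}>\kappa.$$

Suppose that $\phi$ is nondecreasing. In state 0, conceal with weight $c_0/n$ a uniformly ordered profile with deterministic frequencies tending to $R^+$. In state 1, do the same with weight $c_1/n$ and frequencies tending to $H$. For large $n$, the forecasts $x_0$ and $x_1$ on these components satisfy $x_0\ge x_1\ge0$. The loss is therefore at least
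$$\frac{\pi_0c_0x_1^2+\pi_1c_1(1-x_1)^2}{n}\ge\frac{\kappa'}{n}.$$
For nonincreasing $\phi$, use $R^-$ instead. Only these two constructions are needed, so the threshold on $n$ does not depend on $\phi$. ∎

## Appendix B. Proofs from Sections 3 and 5

### B.1. Proof of Lemma 3

Regard each $P_j$ as a distribution over belief vectors $x$, and let $F=\sum_j\pi_jP_j$. Bayes' rule gives $P_j(x)=F(x)x_j/\pi_j$. By pairwise independence, an agent with belief $p$ predicts the distribution
$$D(x)=\sum_jp_jP_j(x)=F(x)\sum_j\frac{x_jp_j}{\pi_j}.\tag{7}$$
From her reports the principal can form
$$\Psi(u)=\sum_xD(x)\log\sum_jx_je^{u_j}-\sum_jp_ju_j,\qquad u\in\mathbb R^L.$$
All beliefs are interior. Hence $\Psi$ is invariant under adding a constant to every coordinate, and is strictly convex in every other direction.

By (7), the $j$th partial derivative of $\Psi$ at $u=(\log(p_k/\pi_k))_k$ is $\sum_xF(x)x_jp_j/\pi_j-p_j=0$. Minimizing $\Psi$ therefore determines this $u$ up to an additive constant, and so determines $\pi$. Equation (7) then gives $F$, and Bayes' rule gives each $P_j$. ∎

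### B.2. Proof of Proposition 2

Let $H$, $\chi_0$ and $\chi_1$ be as in Lemma 2. Choose an integer $A\ge2$ such that $(1-1/A)^2\ge1-\varepsilon$ and $H\le AP_\omega$ for both states. Divide the agents into consecutive blocks of sizes $A^k$ for $k\ge k_0$. The integer $k_0$ is large and is the same in both states.

Fix a state, write $P=P_\omega$ and $\chi=\chi_\omega$, and define
$$\eta_k=\frac{(1-1/A)^2}{\chi A^k},\qquad \rho_k=\frac{\eta_{k-1}}{(A-1)(1-\eta_{k-1})},\qquad P'=\frac{AP-H}{A-1}.$$
Also write $J=(H-P)\otimes(H-P)$.

**Step 1: Negatively correlated blocks.** We claim that for large $k$ there is an exchangeable law $G_k$ on $N=A^k$ signals with pair marginals $P\otimes P-\rho_kJ$. Use the notation of Appendix A.1 with $N$ in place of $n$. Under an exchangeable law, two given agents see the signals $s$ and $s'$ with probability
$$\frac{N\,\mathbb E[r_sr_{s'}]-\mathbf 1\{s=s'\}\,\mathbb Er_s}{N-1}.$$
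So it suffices that $Z$ have mean zero and covariance equal to that of $\gamma$ minus $(N-1)\rho_kJ$.

Since $(N-1)\rho_k\to(1-1/A)/\chi$, these moments converge to those of a Gaussian law with variance $1/A$ along $u$ and variance 1 in the orthogonal directions. That law has full support, so Lemma 4 proves the claim.

**Step 2: The population.** Draw an integer $T\ge k_0-2$ with $\Pr(T\ge k)=\eta_k$ for $k\ge k_0-1$. Given $T$, draw the blocks independently. Block $k$ is i.i.d. from $H$ if $T\ge k$, is i.i.d. from $P'$ if $T=k-1$, and has law $G_k$ if $T<k-1$.

**Step 3: Pairwise independence.** Given $T\ge k-1$, block $k$ uses $H$ with probability $1/A$ and $P'$ otherwise. Its single marginals are then $P$, and its pair marginals are $P\otimes P+J/(A-1)$. By the choice of $\rho_k$, its unconditional pair marginals are $P\otimes P$.

The earlier blocks depend on $T$ only through $\min(T,k-1)$. Given this quantity, they are independent of block $k$, and each signal in block $k$ has law $P$. So signals in different blocks are also pairwise independent.

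**Step 4: The loss.** Let $n_k$ be the number of agents in blocks $k_0,\dots,k$. If $T\ge k$, all of their signals are i.i.d. from $H$. By (2) and Lemma 2,
$$B(Q_n)\ge(1-1/A)^2\,\kappa\,A^{-k}\qquad\text{for all }n\le n_k.$$
Taking $n=n_k\ge A^k$ gives the first claim. If $k>k_0$ and $n_{k-1}<n\le n_k$, then $n\ge A^{k-1}$, so $nB(Q_n)\ge(1-1/A)^2\kappa/A$. This gives the second claim. ∎
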